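\documentclass[prl,twocolumn]{revtex4}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{times}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\proj}[1]{\ket{#1}\bra{#1}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Rsep}{\mathcal{R}_{\mathrm{sep}}}
\newcommand{\Rcl}{\mathcal{R}_{\mathrm{cl}}}
\newcommand{\Rall}{\mathcal{R}_{\mathrm{all}}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}

\begin{document}

\title{Exact capacity of the pure-loss channel for entanglement distribution via separable carriers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Two laboratories can become entangled by exchanging a carrier that is separable from them. We determine the optimal rate of this process for the pure-loss bosonic channel of transmissivity $0<\eta<1$, with free two-way classical communication and no limit on the energy. Separable carriers, each of which may consist of many modes, distribute exactly $\max\{\log_2(1+\eta),\log_2[\eta/(1-\eta)]\}$ ebits per mode. The first value applies for $\eta\le(\sqrt5-1)/2$ and is approached by single modes in mixtures of coherent states. The rate is strictly below the capacity $-\log_2(1-\eta)$ available to entangled carriers, but it is at least half of it, and the ratio tends to one at high loss. The converse covers adaptive protocols. It follows from an inequality that bounds the gain in relative entropy of entanglement by the entanglement of formation of the carrier plus an optimal constant per mode.
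\end{abstract}

\maketitle

\emph{Introduction.---}Light is the natural carrier of entanglement between the nodes of a quantum network~\cite{KIMBLE}, and loss is the first obstacle it meets. A fiber that transmits a fraction $\eta$ of the photons supports at most $-\log_2(1-\eta)$ ebits per mode, even with unlimited two-way classical communication~\cite{PLOB}. This repeaterless limit is approached by sending halves of strongly entangled pairs~\cite{PGBL}.

Cubitt \emph{et al.}~\cite{CVDC} discovered that the carrier need not be entangled with the laboratories at all: their separable qubit delivers a Bell pair with probability $1/3$. Mi\v{s}ta and Korolkova found Gaussian versions of the effect~\cite{MK,MK2}, and three optical experiments followed~\cite{FED,VOL,PEU}. Chuan \emph{et al.}~\cite{CHUAN} and Streltsov \emph{et al.}~\cite{SKB} proved that the gain in relative entropy of entanglement is at most the quantum discord between the carrier and the laboratories. Ref.~\cite{CHUAN} also deduced that a separable carrier of dimension $d$ yields less than $\log_2 d$, by a margin that depends on the size of the laboratories. Later work examined which states permit the effect~\cite{KAY,LIMITS} and when the gain exceeds the entanglement of the carrier~\cite{EXCESS}. To our knowledge, however, the optimal rate through a lossy channel has not been found. The optical schemes have been assessed with entanglement witnesses or with the logarithmic negativity, which can overestimate the number of ebits available.

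Two questions therefore remain: \emph{How many ebits can separable light distribute through a lossy channel? How much is gained by entangling the carrier with the laboratories?}

Here we answer both for pure loss, with free two-way classical communication and unconstrained energy. The optimal number of ebits per mode is
\begin{equation}
\label{EQ:F}
f(\eta)=\max\Big\{\log_2(1+\eta),\ \log_2\frac{\eta}{1-\eta}\Big\}.
\end{equation}
At high loss this agrees with the repeaterless limit to first order in $\eta$, and it is approached with a carrier that is a mixture of coherent states. Thus the entanglement of the carrier contributes only a second-order correction to the best long-distance rate. We first give a bound for a single transmission, then derive the capacity and its consequences, and finally describe two protocols that attain the two branches of Eq.~\eqref{EQ:F}.

\emph{Definitions.---}Logarithms are in base two, and systems may be infinite dimensional. We write $S(\rho)$ for the von Neumann entropy and $S(\rho\|\sigma)=\Tr\rho(\log\rho-\log\sigma)$ for the relative entropy, where $\sigma$ may be any positive trace-class operator. Separable states are the closed convex hull of product states; equivalently, they are averages of pure product states over a probability measure~\cite{HSW}. The relative entropy of entanglement $\cE_{X:Y}(\rho)$ is the infimum of $S(\rho\|\sigma)$ over separable states $\sigma$~\cite{VPRK}. It does not increase under local operations and classical communication (LOCC). The entanglement of formation $\cF_{X:Y}(\rho)$ is the infimum of $\int S(\psi_Y)\,dp(\psi)$ over decompositions $\rho=\int\psi\,dp(\psi)$ into pure states. It vanishes on separable states.

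A \emph{carrier} $C$ is a finite set of bosonic modes whose mean photon number is finite but otherwise arbitrary. The pure-loss channel $\cL_\eta$ mixes a mode with the vacuum on a beam splitter and discards the reflected light, so that a coherent state $\ket z$ becomes $\ket{\sqrt\eta z}$. For several modes $\eta$ may be a vector, and expressions involving it are read componentwise.

The symbols $A$ and $B$ denote everything else that Alice and Bob hold when a carrier enters the channel. This includes any classical records they have kept, but not the systems they have discarded. We call the carrier \emph{separable} if the state $\beta_{ABC}$ at that moment is separable in the cut $AB:C$. The modes of one carrier may be entangled with each other. We call the carrier \emph{classical} if, more restrictively,
\begin{equation}
\label{EQ:CLASSICAL}
\beta=\int \alpha^{z}_{AB}\otimes\proj{z}_C\,dp(z),
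\end{equation}
where $p$ is a probability measure, the $\ket z$ are multimode coherent states and the $\alpha^z$ are arbitrary states. This is classicality in the sense of quantum optics; such states generally have nonzero discord.

A \emph{protocol} starts from a state that is separable between the laboratories and alternates arbitrary LOCC with transmissions. The number, sizes and directions of the transmissions are fixed in advance. A rate $R$ is achievable if protocols that send $n\to\infty$ modes in total produce maximally entangled states of rank $M_n$ with fidelity tending to one and $\liminf n^{-1}\log M_n\ge R$. We denote the supremum of achievable rates by $\Rsep(\eta)$ when every carrier must be separable, and by $\Rcl(\eta)$ when every carrier must be classical. Without either restriction it is $\Rall(\eta)=-\log(1-\eta)$~\cite{PLOB}.

\emph{Entanglement distribution through loss.---}Suppose that Alice sends $C$ to Bob. The cut between the laboratories changes from $AC:B$ to $A:CB$, and the state changes from $\beta$ to $\cL_\eta(\beta)$. The resulting gain obeys the following bound. All proofs are in the Appendix.

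\begin{theorem}
\label{TH1}
Let the modes of $C$ have transmissivities $0<\eta_i<1$. For every state $\beta_{ABC}$ with finite mean photon number in $C$,
\begin{equation}
\label{EQ:MAIN}
\cE_{A:CB}(\cL_\eta(\beta))\le \cE_{AC:B}(\beta)+\cF_{AB:C}(\beta)+\sum_i f(\eta_i).
\end{equation}
\end{theorem}

The example of Ref.~\cite{CVDC} showed that the gain can exceed the entanglement of the carrier. Eq.~\eqref{EQ:MAIN} limits the excess by a constant that depends on the channel alone. The discord bound cannot by itself give a constant that vanishes at high loss. Indeed, loss only rescales coherent states, so every state of the form \eqref{EQ:CLASSICAL} can be delivered through a channel of any positive transmissivity.

Since Eq.~\eqref{EQ:MAIN} allows initial entanglement, it applies to every transmission of an adaptive protocol. The bound on the rate obtained in this way is tight.

\begin{theorem}
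\label{TH2}
For every $0<\eta<1$ one has $\Rsep(\eta)=f(\eta)$. Explicitly, with $\eta_*=(\sqrt5-1)/2$,
\begin{equation}
\label{EQ:CAPACITY}
\Rsep(\eta)=
\begin{cases}
\log(1+\eta), & \eta\le\eta_*,\\[2pt]
\log\dfrac{\eta}{1-\eta}, & \eta\ge\eta_*.
\end{cases}
\end{equation}
\end{theorem}

In particular, the constant $f(\eta)$ in Theorem~\ref{TH1} cannot be lowered for any $\eta$. The transition occurs at a loss of about $2.1$~dB. At lower loss $\Rsep$ equals the unassisted quantum capacity of the channel~\cite{WPG}.

\emph{The value of an entangled carrier.---}Subtracting Eq.~\eqref{EQ:CAPACITY} from the repeaterless limit gives
\begin{equation}
\Rall-\Rsep=\min\{-\log(1-\eta^2),\,-\log\eta\}.
\end{equation}
The gap is positive for all $0<\eta<1$. Hence the advantage of entangled carriers, noted in Ref.~\cite{CHUAN} for finite systems, persists on this channel with laboratories of any size and with any amount of interaction. By Theorem~\ref{TH1}, protocols that achieve a rate $R>f(\eta)$ must send asymptotically at least $R-f(\eta)$ of entanglement of formation per mode.

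The advantage is nevertheless modest. The gap is largest at $\eta_*$, where it equals $-\log\eta_*\approx0.694$. Moreover,
\begin{equation}
\label{EQ:HALF}
\Rsep\ge\tfrac12\Rall,
\end{equation}
with equality only at $\eta_*$. To see this, note that $(1+\eta)^2(1-\eta)\ge1$ is equivalent to $\eta^2+\eta\le1$, while $\eta^2/(1-\eta)\ge1$ is equivalent to $\eta^2+\eta\ge1$. At high loss the ratio is $\Rsep/\Rall=1-\eta+O(\eta^2)$. For an attenuation of $0.2$~dB/km it is $90\%$ at $50$~km and $99\%$ at $100$~km.

\emph{Entanglement distribution via classical light.---}For classical carriers the first branch of Eq.~\eqref{EQ:CAPACITY} holds at every transmissivity, and the fidelity decays exponentially at higher rates.

\begin{theorem}
\label{TH3}
For every $0<\eta\le1$ one has $\Rcl(\eta)=\log(1+\eta)$, and single-mode Gaussian carriers suffice to approach this rate. A protocol that sends $n$ modes in classical carriers has fidelity at most $(1+\eta)^n/M$ with a maximally entangled state of rank $M$.
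\end{theorem}

The capacity of a lossless mode of classical light is thus exactly one ebit. Together, Theorems~\ref{TH2} and~\ref{TH3} show that for $\eta\le\eta_*$ no separable carrier has a higher rate than classical light, even if it is squeezed, non-Gaussian or spread over many modes. For $\eta>\eta_*$ nonclassical separable carriers do strictly better.

\emph{Examples.---}Two protocols, detailed in the Appendix, establish achievability. The first uses one mode for each of $A$, $B$ and $C$, with annihilation operators $a$, $b$ and $c$. Its state is a broad Gaussian mixture of vectors annihilated by $b+c-ta^\dagger$, where $0<t<1$. This mixture has one decomposition in which $C$ is coherent and another in which $B$ is coherent. The first shows that the carrier is classical, and the second shows that LOCC can prepare the state. After the transmission Bob interferes $B$ and $C$ on a beam splitter. Distillation with feedback from Bob then yields, in the limit of a broad mixture,
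\begin{equation}
\label{EQ:FINITE}
-\log\Big(1-\frac{t^2\eta}{1+\eta}\Big)
\end{equation}
ebits per mode. This tends to $\log(1+\eta)$ as $t\to1$. Ten decibels of two-mode squeezing correspond to $t=9/11$, which already gives two thirds of the repeaterless limit at high loss. Only the carrier is classical here. Alice needs squeezed light, the distillation is a collective operation, and, as in Refs.~\cite{CVDC,MK}, the record of the preparation is discarded.

The second protocol extends the three-qubit state of Ref.~\cite{CVDC} to a $d$-dimensional separable carrier that delivers $(1-o(1))\log d$ ebits. Alice protects it with an ordinary quantum code. The encoding acts on the carrier alone and therefore keeps it separable.

\emph{Conclusions.---}The discord bound identifies a property that a carrier must have in order to distribute entanglement. We have determined how much entanglement can be distributed through pure loss when the carrier is separable, given free two-way classical communication and unconstrained energy. Separability costs at most half of the rate and less than $0.7$ ebits per mode, and its relative cost vanishes at long distance.

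Several questions are left open. We have not determined the capacity with an energy constraint or with thermal noise. For general separable carriers our converse excludes only vanishing error at rates above $f(\eta)$. Finally, our protocol for $\eta>\eta_*$ uses carriers with many modes, and we do not know the capacity in that range if each carrier must be a single mode.

\section{Appendix}

We first prove Theorem~\ref{TH1} and the upper bounds in Theorems~\ref{TH2} and~\ref{TH3}. The two examples then supply the matching lower bounds.

\subsection{Theorems}

We use the following standard properties of the relative entropy, all valid in infinite dimensions~\cite{OP}. It does not increase under channels, and it does not increase when its second argument grows in the operator order. It is jointly convex and lower semicontinuous, so it obeys Jensen's inequality for continuous mixtures. It also satisfies the chain rule
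\begin{equation}
\label{EQ:CHAIN}
S(\rho_{12}\|\sigma_1\otimes\sigma_2)=S(\rho_1\|\sigma_1)+S(\rho_{12}\|\rho_1\otimes\sigma_2).
\end{equation}
A mode with mean photon number $x$ has entropy at most $g(x)=(x+1)\log(x+1)-x\log x$, with equality for the thermal state.

The first Lemma collects two facts about entropy under loss. For one mode, part (a) is closely related to the concavity theorem of Ref.~\cite{LUPU}. Part (b) is a case of Holevo's bound on entropy gain~\cite{HOLEVO}. We include short proofs of the multimode forms that we need.

\begin{lemma}
\label{LEM:LOSS}
Let $\gamma$ be a state of $k$ modes with finite mean photon number, and let $s(T)=S(\cL_T(\gamma))$ for $T\in[0,1]^k$.

(a) If $T_i\le T'_i\le1-T_i$ for all $i$, then $s(T)\le s(T')$.

(b) If $0<T'_i\le T_i$ for all $i$, then
\[
s(T)\le s(T')+\sum_i\log(T_i/T'_i).
\]
\end{lemma}

\begin{proof}
(a) Use beam splitters with vacuum ancillas to divide the light into four parts $P,P',Q,E$, with intensity fractions $T$, $T$, $T'-T$ and $1-T-T'$. All entropies are finite, and $S(P)=S(P')=s(T)$. The states of $PQ$ and of $P'Q$ are isometric images of $\cL_{T'}(\gamma)$, so both have entropy $s(T')$. The claim is then the weak monotonicity inequality
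\[
S(P)+S(P')\le S(PQ)+S(P'Q).
\]

(b) Put $\rho=\cL_T(\gamma)$ and $\kappa_i=T'_i/T_i$, and let $\theta_N$ be the product of thermal states with $N$ photons per mode. Then $\cL_\kappa(\theta_N)$ is thermal with $\kappa_iN$ photons in mode $i$. Because $\rho$ has finite mean photon number, for large $N$
\begin{align*}
S(\rho\|\theta_N)&=-s(T)+k\log N+o(1),\\
S(\cL_\kappa(\rho)\|\cL_\kappa(\theta_N))&=-s(T')+\sum_i\log(\kappa_iN)+o(1).
\end{align*}
The second line is at most the first. Let $N\to\infty$.
\end{proof}

The proofs of the discord bound~\cite{CHUAN,SKB} measure the carrier in a state that is separable in $AC:B$, and so obtain a fully separable comparison state. We follow this strategy with heterodyne detection and re-preparation,
\begin{equation}
\label{EQ:PHI}
\Phi(\sigma)=\int\frac{d^{2k}z}{\pi^k}\,\bra z\sigma\ket z_C\otimes\proj{\sqrt\eta z}_C .
\end{equation}
The same channel was recently used to rederive the unrestricted repeaterless bound~\cite{ORTOLANO}. To exploit the separability of the carrier, we express $\Phi$ through the adjoint of a further loss channel. This lets us adapt the argument behind the entropy-gain inequality of Ref.~\cite{BDW}.

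\begin{lemma}
\label{LEM:MAIN}
Let $C$ consist of $k$ modes with $0<\eta_i<1$. Let $\beta$ and $\sigma$ be states of $XC$, and let $\beta$ have finite mean photon number in $C$. Then
\begin{equation}
\label{EQ:LEMMA}
S(\cL_\eta(\beta)\|\Phi(\sigma))\le S(\beta\|\sigma)+\cF_{X:C}(\beta)+\sum_if(\eta_i).
\end{equation}
\end{lemma}

\begin{proof}
Put $\mu_i=\eta_i/(1+\eta_i)$ and $\Lambda=\prod_i(1+\eta_i)$. Let $V$ be the beam-splitter isometry that divides the channel output into two $k$-mode systems,
\[
V\ket w=\ket{w/\sqrt{1+\eta}}_P\,\ket{\sqrt\mu\,w}_Q .
\]
Then $P$ receives the fraction $\mu$ of the input intensity, and $Q$ receives the fraction $\eta-\mu$.

\emph{Step 1: an operator identity.} We claim that
\begin{equation}
\label{EQ:IDENTITY}
\Phi(\sigma)=\Lambda^{-1}V^\dagger\big[\cL_\mu(\sigma)_{XP}\otimes\openone_Q\big]V .
\end{equation}
Take first $X$ trivial and $\sigma=\proj z$. By $|\langle y|z\rangle|^2=e^{-|y-z|^2}$ and a Gaussian integral, the expectation of either side in a coherent state $\ket w$ is
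\[
\prod_i\frac{1}{1+\eta_i}\exp\Big(-\frac{|w_i-\sqrt{\eta_i}z_i|^2}{1+\eta_i}\Big).
\]
A bounded operator is determined by its expectations in coherent states, so Eq.~\eqref{EQ:IDENTITY} holds for this $\sigma$. By duality, the same fact implies that the operators $\xi_X\otimes\proj z$, with $\xi_X$ of trace class, span a dense subspace of the trace class on $XC$. Both sides of Eq.~\eqref{EQ:IDENTITY} are linear in $\sigma$ and continuous from the trace norm to the operator norm, which proves the claim.

\emph{Step 2: separating out $S(\beta\|\sigma)$.} For any state $\rho$ of $XC$ write $\hat\rho=V\cL_\eta(\rho)V^\dagger$, so that $\hat\rho_{XP}=\cL_\mu(\rho)$. Let $N_Q$ be the total photon number of $Q$, and put $\Theta=q^{N_Q}$ with $0<q<1$. This operator is of trace class and $\Theta\le\openone_Q$. Then
\begin{subequations}
\begin{align}
&S(\cL_\eta(\beta)\|\Phi(\sigma))-\log\Lambda\notag\\
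&\quad\le S\big(\cL_\eta(\beta)\,\big\|\,V^\dagger[\hat\sigma_{XP}\otimes\Theta]V\big)\label{EQ:A}\\
&\quad\le S(\hat\beta\|\hat\sigma_{XP}\otimes\Theta)\label{EQ:B}\\
&\quad= S(\hat\beta_{XP}\|\hat\sigma_{XP})+S(\hat\beta\|\hat\beta_{XP}\otimes\Theta)\label{EQ:C}\\
&\quad\le S(\beta\|\sigma)+\int S(\hat\psi\|\hat\psi_{XP}\otimes\Theta)\,dp(\psi)\label{EQ:D}
\end{align}
\end{subequations}
for every pure-state decomposition $\beta=\int\psi\,dp(\psi)$. Here Eq.~\eqref{EQ:A} follows from Eq.~\eqref{EQ:IDENTITY} and $\Theta\le\openone_Q$. Eq.~\eqref{EQ:B} is monotonicity under the pinching by $VV^\dagger$ and $\openone-VV^\dagger$, since $\hat\beta$ is supported in the range of $V$. Eq.~\eqref{EQ:C} is the chain rule \eqref{EQ:CHAIN}. Eq.~\eqref{EQ:D} uses monotonicity under $\cL_\mu$ for the first term and Jensen's inequality for the second.

\emph{Step 3: pure states.} Almost every $\psi$ in the decomposition has finite mean photon number in $C$. For such a state $S(X)=S(\psi_C)$ is finite, and so are all the entropies below. Therefore
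\begin{equation}
\label{EQ:PURE1}
S(\hat\psi\|\hat\psi_{XP}\otimes\Theta)=S(XP)-S(XPQ)-\langle N_Q\rangle_{\hat\psi}\log q .
\end{equation}
Define $s(T)=S(\cL_T(\psi_C))$. The light lost in the channel purifies $XPQ$, so $S(XPQ)=s(1-\eta)$. Subadditivity gives $S(XP)\le S(\psi_C)+s(\mu)$.

Now put $\nu_i=\min\{\mu_i,1-\eta_i\}$. Lemma~\ref{LEM:LOSS}(b) gives $s(\mu)\le s(\nu)+\sum_i\log(\mu_i/\nu_i)$. Since $\nu_i\le\mu_i\le\eta_i$, we have $\nu_i\le1-\eta_i\le1-\nu_i$, and Lemma~\ref{LEM:LOSS}(a) gives $s(\nu)\le s(1-\eta)$. Altogether,
\begin{equation}
\label{EQ:PURE2}
S(XP)-S(XPQ)\le S(\psi_C)+\sum_i\log\frac{\mu_i}{\nu_i}.
\end{equation}

Insert Eqs.~\eqref{EQ:PURE1} and \eqref{EQ:PURE2} into Eq.~\eqref{EQ:D}. The photon-number terms average to $-\langle N_Q\rangle_{\hat\beta}\log q$, which vanishes as $q\to1$. The infimum over decompositions turns $\int S(\psi_C)\,dp$ into $\cF_{X:C}(\beta)$. The remaining constant is
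\[
\log\Lambda+\sum_i\log\frac{\mu_i}{\nu_i}=\sum_i\log\frac{\eta_i}{\nu_i}=\sum_if(\eta_i).\qedhere
\]
\end{proof}

\noindent\emph{Proof of Theorem~\ref{TH1}.}
The channel $\Phi$ maps a product $\sigma_{AC}\otimes\sigma_B$ to a mixture of products of states of $A$, $B$ and $C$. By linearity and continuity, $\Phi(\sigma)$ is separable in $A:CB$ whenever $\sigma$ is separable in $AC:B$. For such $\sigma$ and $X=AB$, the left-hand side of Eq.~\eqref{EQ:LEMMA} is at least $\cE_{A:CB}(\cL_\eta(\beta))$. Taking the infimum over $\sigma$ gives Eq.~\eqref{EQ:MAIN}.\hfill$\Box$

\medskip
\noindent\emph{Proof of Theorem~\ref{TH2}.}
The relative entropy of entanglement between the laboratories is initially zero and does not increase under LOCC. By Theorem~\ref{TH1}, a separable carrier of $k$ modes, sent in either direction, increases it by at most $kf(\eta)$. After $n$ modes it is at most $nf(\eta)$.

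Suppose that the final state has fidelity $F$ with a maximally entangled state of rank $M$. Every separable state has fidelity at most $1/M$ with that state. Monotonicity of the relative entropy under the corresponding two-outcome measurement gives
\[
F\log M-1\le nf(\eta).
\]
Hence $\Rsep\le f$. Example~\ref{EX1} shows that $\Rsep\ge\log(1+\eta)$, and Example~\ref{EX2} shows that $\Rsep\ge\log[\eta/(1-\eta)]$ for $\eta>1/2$. The two expressions are equal when $\eta^2+\eta=1$, that is, at $\eta_*$.\hfill$\Box$

\medskip
The next proof restricts the comparison with entanglement-breaking channels of Ref.~\cite{CMH} to coherent inputs. The number $1/(1+\eta)$ that appears is the known measure-and-prepare benchmark for such inputs~\cite{NKI}.

\medskip
\noindent\emph{Proof of Theorem~\ref{TH3}.}
For one mode, $\Phi(\proj z)$ is a thermal state with $\eta$ photons, displaced by $\sqrt\eta z$. It has $\ket{\sqrt\eta z}$ as an eigenvector with eigenvalue $1/(1+\eta)$. Thus every state \eqref{EQ:CLASSICAL} with a $k$-mode carrier satisfies
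\[
\cL_\eta(\beta)\le(1+\eta)^k\,\Phi(\beta).
\]
Suppose that before this transmission $\beta\le\lambda\sigma$, where $\sigma$ is a state separable between the laboratories. Then $\cL_\eta(\beta)\le\lambda(1+\eta)^k\Phi(\sigma)$, and $\Phi(\sigma)$ is separable between the laboratories after the transmission. LOCC preserves a bound of this form with the same $\lambda$. By induction the final state is at most $(1+\eta)^n$ times a separable state, so $F\le(1+\eta)^n/M$. This gives $\Rcl\le\log(1+\eta)$, and Example~\ref{EX1} gives the reverse inequality.\hfill$\Box$

\section{Examples}

\begin{example}
\label{EX1}
Classical single-mode carriers achieve every rate below $\log(1+\eta)$, for $0<\eta\le1$.
\end{example}

The use of correlated Gaussian displacements to make two cuts separable comes from Refs.~\cite{MK,MK2}. We choose the displacements so that an exact annihilation condition survives both the noise and the loss.

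\emph{The state.} Let $x_A=a+a^\dagger$ and $p_A=-i(a-a^\dagger)$, and likewise for $B$ and $C$. Collect these quadratures into
\[
\mathbf x=(x_A,x_B,x_C),\qquad \mathbf y=(-p_A,p_B,p_C).
\]
We consider centered Gaussian states in which $\mathbf x$ and $\mathbf y$ have the same covariance matrix $G$ and no symmetrized cross-correlations. Such a state is determined by $G$.

Fix $0<t<1$ and let $\ket t=\sqrt{1-t^2}\sum_jt^j\ket{j,j}$ be the two-mode squeezed vacuum. The states $\ket t_{AB}\ket0_C$ and $\ket t_{AC}\ket0_B$ have the matrices
\[
G_1=\begin{pmatrix}v&w&0\\w&v&0\\0&0&1\end{pmatrix},\qquad
G_2=\begin{pmatrix}v&0&w\\0&1&0\\w&0&v\end{pmatrix},
\]
with $v=(1+t^2)/(1-t^2)$ and $w=2t/(1-t^2)$. For $\mathbf u=(-t,1,1)$ one finds
\[
G_1\mathbf u=G_2\mathbf u=(t,1,1).
\]
Hence $G_1-G_2$ is supported on the plane orthogonal to $\mathbf u$. Let $\Pi$ be the orthogonal projector onto this plane, take $N\ge\|G_1-G_2\|$, and let $\beta$ have the matrix
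\begin{equation}
\label{EQ:G}
G=G_1+N\Pi=G_2+(N\Pi+G_1-G_2).
\end{equation}
Both added matrices are positive semidefinite, so each can be produced by random Gaussian displacements.

The first expression in Eq.~\eqref{EQ:G} presents $\beta$ as a mixture of displaced copies of $\ket t_{AB}\ket0_C$. The carrier is therefore classical. The second presents it as a mixture of displaced copies of $\ket t_{AC}\ket0_B$. The state is therefore separable in $AC:B$. Alice and Bob start with independent copies of $\beta$, and Alice sends the carriers one at a time. Each is classical with respect to everything that the laboratories hold.

\emph{The transmission.} The operator
\[
b+c-ta^\dagger=\tfrac12(\mathbf u\cdot\mathbf x+i\,\mathbf u\cdot\mathbf y)
\]
annihilates $\ket t_{AB}\ket0_C$, and it is unchanged by displacements of $\mathbf x$ and $\mathbf y$ orthogonal to $\mathbf u$. Every member $\ket\phi_{AB}\ket z_C$ of the first mixture therefore satisfies $(b+z-ta^\dagger)\ket\phi=0$. The channel turns it into $\ket\phi\ket{\sqrt\eta z}$, which is annihilated by $b+c/\sqrt\eta-ta^\dagger$.

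Bob now uses a beam splitter to select the mode $B'$ with
\[
b'=\frac{\sqrt\eta\,b+c}{\sqrt{1+\eta}} .
\]
Every member of the mixture is annihilated by $b'-\sqrt\tau\,a^\dagger$, where $\tau=t^2\eta/(1+\eta)$. In particular, if $n_A=\langle a^\dagger a\rangle$, then
\[
\langle b'^\dagger b'\rangle=\tau\langle aa^\dagger\rangle=\tau(n_A+1).
\]

\emph{The rate.} The operators
\[
h_1=\frac{b'-\sqrt\tau\,a^\dagger}{\sqrt{1-\tau}},\qquad
h_2=\frac{a-\sqrt\tau\,b'^\dagger}{\sqrt{1-\tau}}
\]
are obtained from $b'$ and $a$ by a two-mode squeezing unitary, and $h_2^\dagger h_2-h_1^\dagger h_1=a^\dagger a-b'^\dagger b'$. The mode $h_1$ is in the vacuum. Thus $S(AB')$ is the entropy of the mode $h_2$, whose mean photon number is $(1-\tau)n_A-\tau$. The state of $A$ alone is thermal, so
\begin{equation}
\label{EQ:RCI}
S(A)-S(AB')\ge g(n_A)-g\big((1-\tau)n_A-\tau\big).
\end{equation}

The hashing inequality~\cite{DW} states that independent copies of a finite-dimensional state can be distilled at any rate below $S(A)-S(AB')$, with classical communication from Bob to Alice. To apply it here, let each party project onto a large finite range of photon numbers and substitute the vacuum if the projection fails. As the cutoff grows, the truncated states converge in trace norm and their energy stays bounded. Their entropies therefore converge~\cite{WEHRL}, and every rate below the right-hand side of Eq.~\eqref{EQ:RCI} is achievable.

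Finally, $2n_A+1=v+2N/(2+t^2)$ diverges as $N\to\infty$. Since $g(x)=\log(ex)+o(1)$, the right-hand side of Eq.~\eqref{EQ:RCI} tends to $-\log(1-\tau)$, which is Eq.~\eqref{EQ:FINITE}. Letting $t\to1$ gives $\log(1+\eta)$. Each smaller rate is achieved with some $t<1$ and finite $N$, and hence with finite energy.

\begin{example}
\label{EX2}
Separable multimode carriers achieve every rate below $\log[\eta/(1-\eta)]$, for $1/2<\eta<1$.
\end{example}

\emph{A separable operator.} Let $W$ be a finite set and $2\le K\le|W|$. Take orthonormal vectors $\ket{e_Z}$ of one system, labeled by the subsets $Z\subset W$ of size $K-1$. Take orthonormal vectors $\ket{e'_j}$ of another, labeled by $j\in W$. For $U\subseteq W$ of size $K$ put
\[
\ket{\Psi_U}=\sum_{j\in U}\ket{e_{U\setminus j}}\ket{e'_j}.
\]
Then the operator
\begin{equation}
\label{EQ:SEPOP}
\sum_U\proj{\Psi_U}+\sum_Z\sum_{j\in Z}\proj{e_Z}\otimes\proj{e'_j}
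\end{equation}
is separable. Indeed, let $\varphi_j$, $j\in W$, be independent uniform phases, and let $\varphi_Z=\sum_{j\in Z}\varphi_j$. Consider the product vector
\[
\ket\chi=\Big(\sum_Ze^{i\varphi_Z}\ket{e_Z}\Big)\otimes\Big(\sum_je^{i\varphi_j}\ket{e'_j}\Big).
\]
Two distinct pairs $(Z,j)$ and $(Z',j')$ carry the same phase exactly when $j\notin Z$, $j'\notin Z'$ and $Z\cup j=Z'\cup j'$. The average of $\proj\chi$ is therefore \eqref{EQ:SEPOP}. Counting the choices of $j$ for each $Z$ shows that the trace of the second sum in \eqref{EQ:SEPOP} is $(K-1)/(|W|-K+1)$ times that of the first.

\emph{The state.} Let $C$ have a basis labeled by $[d]=\{1,\dots,d\}$, and let $A$ and $B$ have bases labeled by the subsets of $[d]$. Fix $2\le K\le d$ and $r=\lfloor(d-K)/2\rfloor$. For disjoint $U,Y\subseteq[d]$ of sizes $K$ and $r$, define
\[
\ket{\Psi_{U,Y}}=\sum_{j\in U}\ket{Y\cup j}_A\ket{U\setminus j}_B\ket j_C ,
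\]
and let $\Gamma=\sum_{U,Y}\proj{\Psi_{U,Y}}$. We apply \eqref{EQ:SEPOP} to $\Gamma$ in two ways.

First, group its terms by $W=U\cup Y$, and take
\[
\ket{e_Z}=\ket{W\setminus Z}_A\ket Z_B,\qquad\ket{e'_j}=\ket j_C.
\]
This gives a positive operator $J_1$ such that $\Gamma+J_1$ is separable in $AB:C$. Second, group the terms by $Y$, and take $W=[d]\setminus Y$ and
\[
\ket{e_Z}=\ket Z_B,\qquad\ket{e'_j}=\ket{Y\cup j}_A\ket j_C.
\]
This gives a positive operator $J_2$ such that $\Gamma+J_2$ is separable in $AC:B$.

Both $J_1$ and $J_2$ are diagonal in the product basis and hence fully separable. The state
\begin{equation}
\label{EQ:DISCRETE}
\beta=\frac{\Gamma+J_1+J_2}{\Tr(\Gamma+J_1+J_2)}
\end{equation}
is thus separable in both $AB:C$ and $AC:B$. Its marginal on $C$ is diagonal and invariant under permutations of $[d]$, so it is maximally mixed. The added weight is
\begin{equation}
\label{EQ:JUNK}
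\begin{split}
\frac{\Tr(J_1+J_2)}{\Tr\,\Gamma}&=\frac{K-1}{r+1}+\frac{K-1}{d-r-K+1}\\
&\le\frac{4(K-1)}{d-K+1}.
\end{split}
\end{equation}
For $d=K=2$, Eq.~\eqref{EQ:DISCRETE} is the state of Ref.~\cite{CVDC} up to relabeling.

Once Bob holds both the set $Z$ in $B$ and the label $j$ in $C$, he tests whether $j\notin Z$. The operator $\Gamma$ is supported where this test succeeds, and $J_1+J_2$ is supported where it fails. On success he measures $U=Z\cup j$, without measuring $j$, and announces it. Alice then measures the part $Y$ of her set that lies outside $U$. They are left with $\ket{\Psi_{U,Y}}/\sqrt K$, a maximally entangled state of rank $K$ in bases known to their respective owners. The probability of failure is at most the right-hand side of Eq.~\eqref{EQ:JUNK}.

\emph{The transmission.} We use the quantum capacity theorem for pure loss~\cite{WPG}, in its finite-energy form~\cite{WQ}. Let $0<R<\log[\eta/(1-\eta)]$ and $d=\lfloor2^{nR}\rfloor$. The theorem provides channels that encode a $d$-dimensional system into $n$ modes, together with decoding channels, with two properties. The encoded maximally mixed state has finite mean photon number. Half of a maximally entangled state is recovered after $\cL_\eta^{\otimes n}$ with fidelity tending to one as $n\to\infty$.

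The parties start from the state \eqref{EQ:DISCRETE} with $K=\lfloor d/n\rfloor$. Alice encodes $C$ and sends the $n$ modes as one carrier. This carrier is separable from $AB$, because the encoding acts on $C$ alone. Since $\beta_C$ is maximally mixed, $C$ is maximally entangled with the rest of a purification of $\beta$. The decoded state therefore has fidelity tending to one with $\beta$. The measurements above then produce a maximally entangled state of rank $K$ with fidelity tending to one, as the bound \eqref{EQ:JUNK} is $O(1/n)$. Finally, $n^{-1}\log K\to R$, which proves the claim.

\begin{thebibliography}{40}

\bibitem{KIMBLE} H. J. Kimble, Nature {\bf 453}, 1023 (2008).

\bibitem{PLOB} S. Pirandola, R. Laurenza, C. Ottaviani, and L. Banchi, Nat. Commun. {\bf 8}, 15043 (2017).

\bibitem{PGBL} S. Pirandola, R. Garc\'ia-Patr\'on, S. L. Braunstein, and S. Lloyd, Phys. Rev. Lett. {\bf 102}, 050503 (2009).

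\bibitem{CVDC} T. S. Cubitt, F. Verstraete, W. D\"ur, and J. I. Cirac, Phys. Rev. Lett. {\bf 91}, 037902 (2003).

\bibitem{MK} L. Mi\v{s}ta, Jr. and N. Korolkova, Phys. Rev. A {\bf 77}, 050302(R) (2008).

\bibitem{MK2} L. Mi\v{s}ta, Jr. and N. Korolkova, Phys. Rev. A {\bf 80}, 032310 (2009).

\bibitem{FED} A. Fedrizzi \emph{et al.}, Phys. Rev. Lett. {\bf 111}, 230504 (2013).

\bibitem{VOL} C. E. Vollmer \emph{et al.}, Phys. Rev. Lett. {\bf 111}, 230505 (2013).

\bibitem{PEU} C. Peuntinger \emph{et al.}, Phys. Rev. Lett. {\bf 111}, 230506 (2013).

\bibitem{CHUAN} T. K. Chuan, J. Maillard, K. Modi, T. Paterek, M. Paternostro, and M. Piani, Phys. Rev. Lett. {\bf 109}, 070501 (2012); arXiv:1203.1268.

\bibitem{SKB} A. Streltsov, H. Kampermann, and D. Bru\ss, Phys. Rev. Lett. {\bf 108}, 250501 (2012).

\bibitem{KAY} A. Kay, Phys. Rev. Lett. {\bf 109}, 080503 (2012).

\bibitem{LIMITS} A. Streltsov, H. Kampermann, and D. Bru\ss, Phys. Rev. A {\bf 90}, 032323 (2014).

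\bibitem{EXCESS} M. Zuppardo \emph{et al.}, Phys. Rev. A {\bf 93}, 012305 (2016).

\bibitem{HSW} A. S. Holevo, M. E. Shirokov, and R. F. Werner, Russ. Math. Surv. {\bf 60}, 359 (2005); arXiv:quant-ph/0504204.

\bibitem{VPRK} V. Vedral, M. B. Plenio, M. A. Rippin, and P. L. Knight, Phys. Rev. Lett. {\bf 78}, 2275 (1997).

\bibitem{WPG} M. M. Wolf, D. P\'erez-Garc\'ia, and G. Giedke, Phys. Rev. Lett. {\bf 98}, 130501 (2007).

\bibitem{OP} M. Ohya and D. Petz, \emph{Quantum Entropy and Its Use} (Springer, Berlin, 1993).

\bibitem{LUPU} N. Lupu-Gladstein, A. Hertz, K. Heshami, and A. Z. Goldberg, arXiv:2411.03423.

\bibitem{HOLEVO} A. S. Holevo, Dokl. Math. {\bf 82}, 730 (2010).

\bibitem{ORTOLANO} G. Ortolano and S. Pirandola, arXiv:2612.38743.

\bibitem{BDW} F. Buscemi, S. Das, and M. M. Wilde, Phys. Rev. A {\bf 93}, 062314 (2016).

\bibitem{CMH} M. Christandl and A. M\"uller-Hermes, Commun. Math. Phys. {\bf 353}, 821 (2017).

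\bibitem{NKI} R. Namiki, M. Koashi, and N. Imoto, Phys. Rev. Lett. {\bf 101}, 100502 (2008).

\bibitem{DW} I. Devetak and A. Winter, Proc. R. Soc. A {\bf 461}, 207 (2005).

\bibitem{WEHRL} A. Wehrl, Rev. Mod. Phys. {\bf 50}, 221 (1978).

\bibitem{WQ} M. M. Wilde and H. Qi, IEEE Trans. Inf. Theory {\bf 64}, 7802 (2018).

\end{thebibliography}

\end{document}
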